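# Joint Controllability of Multi-Agent Networks: Link-Disjoint Layers and the Limits of Additivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper examines how far the failure tolerance of a leader-follower network can be divided among spanning subnetworks, called layers, that share no link. Tolerance is measured by the joint $(r,s)$-controllability of Rahimian and Aghdam, where $r\geq1$ is a budget for link failures and $s$ is a budget for agent failures. It is first shown that a joint $(r,s)$-controllable digraph, in which no follower is linked to more than $r$ leaders, splits into joint $(r_i,s_i)$-controllable layers, $r_i\geq 1$, whenever $\sum s_i\leq s$ and $\sum r_i(s_i+1)\leq r+s$. For such digraphs, both budgets can therefore be divided without loss if every layer has $r_i=1$ or $s_i=0$. The underlying graph theorem generalizes both Edmonds' branching theorem and the recently proved Beineke–Harary conjecture. It is then shown that lossless division is impossible in general. For every $s\geq1$ and infinitely many $r$, a single-leader joint $(r,s)$-controllable digraph is constructed in which setting aside any one controllable layer leaves, at agent budget $s$, a link budget below $\big(\frac12+\frac{3}{4(s+1)}\big)(r+s)$. For large $s$ and much larger $r$, one spanning tree can thus cost almost half of the link budget.

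## 1 Introduction

In a leader-follower network, a few agents receive external inputs and the others are steered through communication links. Structural controllability [1] asks whether this is possible for some choice of the interaction gains. When every follower also has a feedback from its own state, it is possible exactly when every follower can be reached from a leader [2,3]. Rahimian and Aghdam [3] use this criterion to study links and agents that fail together. They introduce joint $(r,s)$-controllability and derive lower bounds on the number of links that it requires. For their agent-critical digraphs, the bound is $r+s$ links per follower.

When only links fail, much more than a count is known. By Edmonds' theorem [4], a network that survives any $r-1$ link failures contains $r$ link-disjoint spanning trees directed away from the leader. Lovász [5] proves this by removing one tree at a time, each at the cost of one unit of tolerance. Bérczi and Frank [6] extend the method to families of bi-sets that satisfy a mixed intersection property, and Frank [7] uses bi-sets to find one cheapest subnetwork that tolerates agent failures.

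The corresponding question for simultaneous failures has been studied for a single source and a single target. Beineke and Harary [8] claimed a mixed version of Menger's theorem, and Mader [9] found a gap in their proof. In the stronger form of Enomoto and Kaneko [10], the resulting conjecture is as follows. If $s$ vertices and $r\geq1$ edges separate two terminals, and neither number can be lowered without raising the other, then the terminals are joined by $r+s$ edge-disjoint paths, of which $s+1$ are internally disjoint. Egawa, Kaneko and Matsumoto [11] characterize the existence of edge-disjoint, equally large bundles of internally disjoint paths. Johann, Krumke and Streicher [12] prove the conjecture for $r=2$, and Liu and Zhang [13] have recently proved it in full. These results choose the paths for one target, whereas a controllable subnetwork must serve all followers at once. The passage from one target to all targets is not automatic. For example, Huck [14] shows that $k$ internally disjoint paths to every vertex need not yield $k$ spanning trees whose paths to each vertex are internally disjoint.

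The aim of this paper is to find out how far the link count of [3] can be strengthened to a decomposition. The natural candidate is the following *additivity rule*: a joint $(r,s)$-controllable digraph splits into joint $(r_i,s_i)$-controllable layers whenever $\sum r_i=r$ and $\sum s_i=s$. Suppose that no follower is linked to more than $r$ leaders, as is always the case with one leader. Theorem 2 then proves the rule when every layer has $r_i=1$ or $s_i=0$, and it gives a sufficient condition for other layers. In particular, $r-1$ controllable layers can be set aside so that the remaining links still tolerate $s$ agent failures. This is the spanning form of the Beineke–Harary conjecture. Theorem 3 shows that the unrestricted rule fails for every $s\geq1$. It already fails for the split $(r,s)=(r-1,s)+(1,0)$, and by an amount linear in $r$.

Such decompositions matter when links are assigned to separate channels, each of which may fail as a whole. If every channel carries a layer, then any one surviving channel keeps the network controllable, with a prescribed tolerance to further failures.

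Section 2 fixes the notation and expresses joint controllability through cuts. The decomposition theorem is proved in Section 3, where two special cases are also discussed. Section 4 constructs the digraphs on which additivity fails, and Section 5 concludes with the questions left open.

## 2 Preliminaries and Notation

All graphs are finite, and $\mathbb N_p=\{1,\ldots,p\}$. Throughout, $r$ and $r_i$ are positive integers, while $s$ and $s_i$ are nonnegative integers.

### 2.1 *Information Flow Digraphs and Their Layers*

An information flow digraph $\mathscr G=(\mathscr V,\mathscr E)$ has a nonempty root-set $\mathscr R$ of *leaders*, which no link enters. The other vertices are *followers*, and only followers and links may fail. Self-loops are omitted. As in [3], there are no parallel links, except where they are expressly allowed.

By Theorem 1 of [3], the associated single-integrator system is structurally controllable if and only if every follower is reachable from $\mathscr R$. This is taken here as the definition of a *controllable* digraph. The loss of all followers is counted in [3] as a loss of controllability, and the results below hold with or without that convention.

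**Definition 1** ([3]) *A digraph is* joint $(r,s)$-controllable *if deleting any $u$ links and $v$ followers leaves it controllable whenever $u\leq r$, $v\leq s$ and $u+v<r+s$.*

A *layer* is a digraph $(\mathscr V,\mathscr H)$ with $\mathscr H\subseteq\mathscr E$ and the same root-set. The digraph $\mathscr G$ *splits* into given layers if their link sets partition $\mathscr E$. A layer is joint $(1,0)$-controllable exactly when it is controllable.

### 2.2 *Bi-Sets and the Cut Condition*

The following terminology is standard [6,7]. A *bi-set* is a pair $X=(\underline X,\overline X)$ with $\varnothing\neq\underline X\subseteq\overline X\subseteq\mathscr V\setminus\mathscr R$. Its *wall* is $w(X)=\overline X\setminus\underline X$. A link *enters* $X$ if its head is in $\underline X$ and its tail is outside $\overline X$. The set of these links is denoted by $\partial X$. Every path from a leader to $\underline X$ contains a vertex of $w(X)$ or a link of $\partial X$.

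Inclusion, union and intersection of bi-sets are taken componentwise. Two bi-sets *meet* if $\underline X\cap\underline Y\neq\varnothing$. For bi-sets that meet, the definitions give three facts.

- **(B1)** A link that enters $X\cap Y$ or $X\cup Y$ enters $X$ or $Y$. A link enters both $X\cap Y$ and $X\cup Y$ if and only if it enters both $X$ and $Y$.
- **(B2)** $w(X\cap Y)\subseteq w(X)\cup w(Y)$, and $|w(X\cap Y)|+|w(X\cup Y)|=|w(X)|+|w(Y)|$.
- **(B3)** If $X\subseteq Y$, then a link that enters $Y$ and has its head in $\underline X$ enters $X$.

**Definition 2** *A digraph satisfies the* $(r,s)$-cut condition *if every bi-set $X$ with $|w(X)|\leq s$ satisfies*

$$|\partial X|+|w(X)|\geq r+s. \tag{1}$$

**Lemma 1** *The following statements hold.*

*a) A digraph that satisfies the $(r,s)$-cut condition is joint $(r,s)$-controllable.*

*b) Let $\mathscr G$ be joint $(r,s)$-controllable, and let $X$ be a bi-set with $|w(X)|\leq s$. If some $x\in\underline X$ has at most $r$ links from leaders, then* (1) *holds.*

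**Proof.** a) Suppose that deleting $u$ links and a set $\mathscr W$ of at most $s$ followers leaves a nonempty set $\mathscr U$ of surviving followers unreachable. Every link entering $X=(\mathscr U,\mathscr U\cup\mathscr W)$ has been deleted. Hence $u+|\mathscr W|\geq r+s$ by (1).

b) Put $d=|\partial X|$ and suppose that $d+|w(X)|<r+s$. Delete $w(X)$ and $\min\{d,r\}$ links of $\partial X$, including all links from leaders to $x$. Each other link of $\partial X$ has an end that is a follower different from $x$. Delete one such end for each of them. At most $r$ links and fewer than $r+s$ elements in total are deleted. The number of deleted followers is at most $|w(X)|+\max\{0,d-r\}\leq s$. Since $x$ survives and is unreachable, this contradicts Definition 1. ■

## 3 Decomposition into Link-Disjoint Layers

The layers are strengthened one unit at a time, and earlier choices may be changed at each step. This overall plan is the one used for paths by Liu and Zhang [13]. Their rerouting of paths is replaced here by a recursion over intersections of tight bi-sets, which protects all followers simultaneously. The weighting of walls comes from [11], and the uncrossing of tight sets is the classical tool of [5].

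### 3.1 *Allocations and Their Revisions*

In this subsection, $\mathscr G$ may have parallel links and is assumed to satisfy the $(r,s)$-cut condition. The pairs $(r_i,s_i)$, $i\in\mathbb N_p$, satisfy

$$\sum_{i=1}^p s_i\leq s,\qquad \sum_{i=1}^p r_i(s_i+1)\leq r+s. \tag{2}$$

For $\mathscr H\subseteq\mathscr E$, put

$$f_i(\mathscr H,X)=|\mathscr H\cap\partial X|+r_i|w(X)|.$$

Fix integer *levels* $0\leq k_i\leq r_i(s_i+1)$, at least one of which is below its upper bound. Thus $\sum k_i<r+s$.

A set $\mathscr H$ is *$i$-feasible* if $f_i(\mathscr H,X)\geq k_i$ for all bi-sets $X$. For such a set, $X$ is *$\mathscr H$-tight* if equality holds. The index $i$ will be clear from the name of the set. By (B1) and (B2), bi-sets that meet satisfy

$$f_i(\mathscr H,X\cap Y)+f_i(\mathscr H,X\cup Y)\leq f_i(\mathscr H,X)+f_i(\mathscr H,Y).$$

This inequality gives the first of the following two facts.

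- **(T1)** If two $\mathscr H$-tight bi-sets meet, then their union and intersection are $\mathscr H$-tight.
- **(T2)** An $\mathscr H$-tight bi-set $X$ has $|w(X)|\leq s_i$ if a link of $\mathscr H$ enters it, or if $k_i<r_i(s_i+1)$.

For the second, note that $r_i|w(X)|<r_i(s_i+1)$ in either case.

**Definition 3** *An* allocation *is a tuple $\mathbf H=(\mathscr H_1,\ldots,\mathscr H_p)$ of disjoint link sets in which each $\mathscr H_i$ is $i$-feasible. A link of $\mathscr H_i$ has* owner *$i$, and a link with no owner is* free. *The* status *of a link is its owner or the fact that it is free. An allocation $\mathbf H'$ is a* revision of $\mathbf H$ within *a bi-set $X$ if*

*a) every link whose head is outside $\underline X$ keeps its status, and*

*b) every link entering $X$ keeps its status or becomes free.*

Two successive revisions within $X$ form a revision within $X$. By (B3), a revision within $X$ is also a revision within every $Y\supseteq X$.

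For a set $\mathscr S$ of followers, let $\mathscr H_i^{\mathscr S}$ consist of $\mathscr H_i$ and the free links with heads in $\mathscr S$. This set is $i$-feasible. A bi-set is $\mathscr H_i^{\mathscr S}$-tight exactly when it is $\mathscr H_i$-tight and no free link with head in $\mathscr S$ enters it.

**Lemma 2** *Let $\mathbf H'$ be a revision of $\mathbf H$ within $Y$.*

*a) If $Y$ is $\mathscr H_i$-tight, then $\mathscr H_i'\cap\partial Y=\mathscr H_i\cap\partial Y$, so $Y$ is $\mathscr H_i'$-tight.*

*b) If $Y$ is $\mathscr H_i^{\mathscr S}$-tight, and $Y'$ is $(\mathscr H_i')^{\mathscr S}$-tight and meets $Y$, then $Y\cup Y'$ is $\mathscr H_i^{\mathscr S}$-tight.*

**Proof.** a) Definition 3 gives $\mathscr H_i'\cap\partial Y\subseteq\mathscr H_i\cap\partial Y$. A strict inclusion would contradict the feasibility of $\mathscr H_i'$.

b) By part a) and (T1), the bi-set $Z=Y\cup Y'$ is $\mathscr H_i'$-tight. It suffices to show that a link $e\in\partial Z$ belongs to $\mathscr H_i^{\mathscr S}$ if and only if it belongs to $\mathscr H_i'$. If the head of $e$ is in $\underline Y$, then $e$ enters $Y$. The tightness of $Y$ and part a) give

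$$e\in\mathscr H_i^{\mathscr S}\iff e\in\mathscr H_i\iff e\in\mathscr H_i'.$$

Otherwise $e$ enters $Y'$ and has the same status in both allocations. The tightness of $Y'$ then gives

$$e\in\mathscr H_i^{\mathscr S}\iff e\in(\mathscr H_i')^{\mathscr S}\iff e\in\mathscr H_i'. \qquad ■$$

**Definition 4** *A bi-set $X$ is* admissible *for $\mathbf H$ if $X=\bigcap_{i\in\mathscr I}Y_i$ for some nonempty $\mathscr I\subseteq\mathbb N_p$, where each $Y_i$ is $\mathscr H_i$-tight and $|w(Y_i)|\leq s_i$.*

By Lemma 2a), an admissible bi-set stays admissible after any revision within it. The next lemma is the main step.

**Lemma 3** *If $X$ is admissible for $\mathbf H$, then in some revision of $\mathbf H$ within $X$ a free link enters $X$.*

**Proof.** Among all counterexamples $(\mathbf H,X)$, choose one with $X$ minimal under inclusion. Put $\mathscr S=\underline X$, and let $\mathfrak A$ be the set of revisions of $\mathbf H$ within $X$, including $\mathbf H$ itself. For every member of $\mathfrak A$, the bi-set $X$ is admissible and no free link enters it. Each link of $\partial X$ therefore has the same owner throughout $\mathfrak A$.

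*Step 1: every link of $\partial X$ enters a tight bi-set.* Let $\mathbf K=(\mathscr K_1,\ldots,\mathscr K_p)\in\mathfrak A$, and let $e\in\partial X$ have owner $i$. Suppose that $e$ enters no $\mathscr K_i^{\mathscr S}$-tight bi-set. Then $\mathscr K_i^{\mathscr S}\setminus\{e\}$ is $i$-feasible. Replacing $\mathscr K_i$ by this set is a revision within $X$, because the newly owned links have heads in $\mathscr S$ and do not enter $X$. It frees $e$, a contradiction.

The $\mathscr K_i^{\mathscr S}$-tight bi-sets entered by $e$ all meet at the head of $e$. By (T1) and (B1), they have a largest member, denoted by $Y(\mathbf K,e)$.

*Step 2: $X\subseteq Y(\mathbf K,e)$ for all $\mathbf K\in\mathfrak A$ and $e\in\partial X$.* Suppose otherwise. Among the pairs $(\mathbf K,e)$ that violate this inclusion, choose one with $Y=Y(\mathbf K,e)$ minimal, and let $i$ be the owner of $e$. The bi-sets $X$ and $Y$ meet at the head of $e$, so $X'=X\cap Y$ is a bi-set strictly contained in $X$.

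The bi-set $X'$ is admissible for $\mathbf K$. To see this, take a representation of $X$ for $\mathbf K$ as in Definition 4. If it has a term $Y_i$, replace that term by $Y_i\cap Y$, and otherwise add $Y$ as the term of index $i$. The new term is $\mathscr K_i$-tight by (T1). It is entered by $e\in\mathscr K_i$, so its wall has at most $s_i$ vertices by (T2).

By the minimality of $X$, there is a revision $\mathbf K'$ of $\mathbf K$ within $X'$ in which a free link $e'$ enters $X'$. Since $\mathbf K'\in\mathfrak A$, the link $e'$ does not enter $X$. By (B1) it enters $Y$, and its head is in $\mathscr S$.

Let $Y'=Y(\mathbf K',e)$, which meets $Y$ at the head of $e$. As $\mathbf K'$ is a revision of $\mathbf K$ within $Y$, Lemma 2b) shows that $Y\cup Y'$ is $\mathscr K_i^{\mathscr S}$-tight. This union is entered by $e$, so $Y'\subseteq Y$ by the definition of $Y$. Moreover, $Y'\neq Y$, because the free link $e'$ prevents $Y$ from being $(\mathscr K_i')^{\mathscr S}$-tight. Thus $Y'\subsetneq Y$ and $X\not\subseteq Y'$, contrary to the choice of $(\mathbf K,e)$.

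*Step 3: $X$ violates the cut condition.* Write $X=\bigcap_{i\in\mathscr I}Y_i$ as in Definition 4 for $\mathbf H$, and let $\mathscr J$ be the set of owners of links in $\partial X$.

For $i\in\mathscr J$, let $Z_i$ be the intersection of all $\mathscr H_i$-tight bi-sets containing $X$. Such bi-sets exist by Step 2, and $Z_i$ is $\mathscr H_i$-tight by (T1). For each $e\in\mathscr H_i\cap\partial X$ one has $X\subseteq Z_i\subseteq Y(\mathbf H,e)$, so $e$ enters $Z_i$ by (B3). In particular, $|w(Z_i)|\leq s_i$ by (T2). For $i\in\mathscr I\setminus\mathscr J$, put $Z_i=Y_i$.

Every $Z_i$ contains $X$, and $Z_i\subseteq Y_i$ for $i\in\mathscr I$. Hence $X=\bigcap_{i\in\mathscr I\cup\mathscr J}Z_i$. By (B2) and (2), $|w(X)|\leq\sum|w(Z_i)|\leq s$. Furthermore,

$$|\partial X|+|w(X)|\leq\sum_{i\in\mathscr I\cup\mathscr J}\big(|\mathscr H_i\cap\partial Z_i|+|w(Z_i)|\big)\leq\sum_{i\in\mathscr I\cup\mathscr J}k_i<r+s.$$

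This contradicts (1). ■

**Lemma 4** *If an allocation exists and $k_i<r_i(s_i+1)$, then an allocation exists with $k_i$ raised by one and the other levels unchanged.*

**Proof.** Let $\mathscr S$ be the set of all followers. For an allocation $\mathbf H$, let $\mathscr D(\mathbf H)$ be the family of bi-sets contained in some $\mathscr H_i^{\mathscr S}$-tight bi-set. Choose $\mathbf H$ to minimize $|\mathscr D(\mathbf H)|$. If this family is empty, then replacing $\mathscr H_i$ by $\mathscr H_i^{\mathscr S}$ gives the required allocation.

Otherwise, let $Y$ be a maximal $\mathscr H_i^{\mathscr S}$-tight bi-set. It is admissible by (T2). Lemma 3 gives a revision $\mathbf H'$ within $Y$ in which a free link enters $Y$. Consider any $(\mathscr H_i')^{\mathscr S}$-tight bi-set $Y'$.

If $Y'$ does not meet $Y$, then its entering links have kept their status. So $Y'$ is $\mathscr H_i^{\mathscr S}$-tight, and it does not contain $Y$. If $Y'$ meets $Y$, then $Y'\subseteq Y$ by Lemma 2b) and the maximality of $Y$. The inclusion is strict because a free link now enters $Y$.

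It follows that $\mathscr D(\mathbf H')\subseteq\mathscr D(\mathbf H)\setminus\{Y\}$, a contradiction. ■

### 3.2 *The Decomposition Theorem*

**Theorem 1** *Let $\mathscr G$, possibly with parallel links, satisfy the $(r,s)$-cut condition, and let* (2) *hold. Then $\mathscr G$ splits into $p$ layers, the $i$th of which satisfies the $(r_i,s_i)$-cut condition.*

**Proof.** When all levels are zero, the empty sets form an allocation. Apply Lemma 4 until $k_i=r_i(s_i+1)$ for every $i$, and then add the free links to any one layer. For a bi-set with $|w(X)|=j\leq s_i$,

$$|\mathscr H_i\cap\partial X|+j\geq r_i(s_i+1-j)+j\geq r_i+s_i. \qquad ■$$

The case $s=0$, $p=r$ and $r_i=1$ is Edmonds' theorem. Lemma 1 translates the general case into the terms of Definition 1.

**Theorem 2** *Let $\mathscr G$ be joint $(r,s)$-controllable, and suppose that no follower has links from more than $r$ leaders. If* (2) *holds, then $\mathscr G$ splits into $p$ layers, the $i$th of which is joint $(r_i,s_i)$-controllable.*

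**Proof.** By Lemma 1b), $\mathscr G$ satisfies the $(r,s)$-cut condition. Apply Theorem 1, and then apply Lemma 1a) to each layer. ■

**Remark 1** *Call $(r_i,s_i)$* elementary *if $r_i=1$ or $s_i=0$. These are exactly the pairs with $r_i(s_i+1)=r_i+s_i$. Under its assumption on the leaders, Theorem 2 therefore proves the additivity rule for elementary pairs.*

**Example 1** *The Assumption on the Leaders.*

Link each of three leaders to each of three followers, and use no other links. This digraph is joint $(2,2)$-controllable. It does not split into two joint $(1,1)$-controllable layers, since each layer would need two links into every follower. The assumption in Theorem 2 thus cannot be omitted. The next corollary removes it at the price of a slightly weaker conclusion.

**Corollary 1** *Let $\mathscr G$ be any joint $(r,s)$-controllable digraph. If* (2) *holds and $\sum r_i\leq r$, then $\mathscr G$ splits into $p$ layers, the $i$th of which stays controllable after the simultaneous loss of at most $r_i-1$ links and at most $s_i$ followers.*

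**Proof.** Let $\mathscr A$ be the set of followers with more than $r$ links from leaders. Add $r+s$ auxiliary parallel links from a leader to each member of $\mathscr A$. The enlarged digraph satisfies the $(r,s)$-cut condition: the auxiliary links give (1) if $\underline X$ meets $\mathscr A$, and Lemma 1b) gives it otherwise. Apply Theorem 1 and discard the auxiliary links. Then reassign the original links from leaders to $\mathscr A$, so that layer $i$ has at least $r_i$ of them into each member of $\mathscr A$.

Consider a failure of the stated size in layer $i$, with failed followers $\mathscr W$. All surviving members of $\mathscr A$ are reachable, so the set $\mathscr U$ of unreachable survivors avoids $\mathscr A$. If $\mathscr U\neq\varnothing$, then the links entering $(\mathscr U,\mathscr U\cup\mathscr W)$ are as assigned by Theorem 1. Layer $i$ has at least $r_i+s_i-|\mathscr W|\geq r_i$ of them, and all must have failed. This is a contradiction. ■

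### 3.3 *Two Special Cases*

#### *3.3.1 Complete Digraphs*

Complete digraphs show that Theorem 2 is exact for elementary pairs that use up the link budget.

**Proposition 1** *Let $(r_i,s_i)$, $i\in\mathbb N_p$, be elementary pairs with $\sum r_i\geq r$. Every single-leader joint $(r,s)$-controllable digraph splits into joint $(r_i,s_i)$-controllable layers if and only if $\sum(r_i+s_i)\leq r+s$.*

**Proof.** The inequality, together with $\sum r_i\geq r$, implies (2). Sufficiency thus follows from Theorem 2.

For necessity, take one leader and $r+s$ followers, and link every vertex to every other follower. A bi-set with $|\underline X|=x$ and $|w(X)|=j$ has $|\partial X|=x(r+s+1-j-x)\geq r+s-j$. The digraph is therefore joint $(r,s)$-controllable. Each follower has $r+s$ incoming links. Lemma 1b), applied to a single follower with an empty wall, shows that layer $i$ needs at least $r_i+s_i$ of them. ■

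#### *3.3.2 Two Terminals*

Let $u$ and $v$ be distinct vertices of a directed or undirected multigraph. A *separator* is a set of edges, and of vertices other than $u$ and $v$, that meets every path from $u$ to $v$.

**Proposition 2** *Suppose that every separator with at most $s$ vertices has at least $r+s$ elements, and let $s_1+\cdots+s_r=s$. Then there are $r+s$ edge-disjoint paths from $u$ to $v$ that can be divided into groups of sizes $s_1+1,\ldots,s_r+1$, with the paths in each group internally disjoint.*

**Proof.** Consider first the directed case. Discard the edges entering $u$ or leaving $v$, and make $u$ the leader. Remove $v$, and give each edge $e$ that entered it a new head $z_e$. The set $\mathscr Z$ of new heads has at least $r+s$ members. Add $r+s$ auxiliary parallel links from each member of $\mathscr Z$ to every other follower.

Let $X$ be a bi-set with $|w(X)|\leq s$. If $\mathscr Z\not\subseteq\overline X$, the auxiliary links give (1). Otherwise $w(X)\cup\partial X$ yields a separator of the original digraph, after each $z_e$ is replaced by $e$. This separator has at most $s$ vertices, so (1) holds again.

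Apply Theorem 1 with $p=r$ and $r_i=1$. In layer $i$, deleting at most $s_i$ followers leaves some member of $\mathscr Z$ present and reachable. By Menger's theorem, this layer has $s_i+1$ paths from $u$ to $\mathscr Z$ that pairwise share only $u$. Stopped at their first vertices in $\mathscr Z$, they use no auxiliary link and give the $i$th group.

In the undirected case, use the standard replacement, also employed in [13], of each edge $e=xy$ by the links $(x,a_e)$, $(y,a_e)$, $(a_e,b_e)$, $(b_e,x)$ and $(b_e,y)$. Mapping these links and the two new vertices to $e$ turns a separator of the digraph into a separator of the graph, with no more elements and no more vertices. The directed case therefore applies. Each link $(a_e,b_e)$ is used at most once, so the resulting undirected paths are edge-disjoint. ■

**Remark 2** *The hypothesis of the Beineke–Harary conjecture implies that of Proposition 2; this is inequality (9) of [13]. The choice $s_1=s$ thus recovers the theorem of Liu and Zhang on that conjecture. Theorem 1 allows any division of $s$ and serves all targets with one partition of the links.*

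## 4 Limits of Additivity

For $s=0$, one controllable layer can be set aside at the cost of one unit of $r$. This section shows that for every $s\geq1$ the cost can be a fixed fraction of $r$. The construction forces paths that cross in a drawing to share a link. This device is familiar from the grid example of Garg, Vazirani and Yannakakis [15] for integral multicommodity flow.

### 4.1 *Cylindrical Digraphs*

Fix integers $s,h\geq1$ and put $N=2(s+1)h$. In the plane, mark

- the *lower points* $(a,-1)$, with $a\in h+2h\mathbb Z$;
- the *middle points* $(\mu,0)$, with $\mu\in\frac12+\mathbb Z$;
- the *upper points* $(b,1)$, with $b\in2h\mathbb Z$.

Join each lower and each upper point by straight segments to the $N$ middle points at horizontal distance less than $N/2$ from it. A *junction* is a point of height strictly between $-1$ and $1$ that lies on at least two segments. Every middle point is a junction. The junctions divide the segments into *pieces*.

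Now identify points that differ by a horizontal shift of $N$. This gives a finite drawing on a cylinder. Its $s+1$ lower points and $s+1$ upper points are called *lower hubs* and *upper hubs*.

**Definition 5** *The digraph $\mathscr G_{s,h}$ is obtained from this drawing as follows.*

*a) Each hub is a follower. Each junction $c$ gives two followers $c^-,c^+$ and a link $(c^-,c^+)$, called its* gate.

*b) Each piece, with lower end $c$ and upper end $d$, gives a link $(c^+,d^-)$. For a hub, both superscripts denote the hub itself.*

*c) There are one leader and two further sets $\mathscr P,\mathscr Q$ of $N$ followers each. The leader has a link to each member of $\mathscr P$, and each member of $\mathscr P$ has a link to each lower hub. Each upper hub has a link to each member of $\mathscr Q$, and each member of $\mathscr Q$ has a link to every other follower.*

The horizontal displacement along a piece has absolute value less than $N/2$. A piece is therefore determined by its ends on the cylinder, and no parallel links arise.

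A *traversal* is a path from a lower hub to an upper hub that uses only links of types a) and b). It traces a rising curve on the cylinder. Unrolled in the plane, this curve is described by a continuous, piecewise linear function $x=\pi(y)$, $-1\leq y\leq1$, called a *lift*. The lift is unique up to adding a multiple of $N$. All its slopes have absolute value less than $N/2$, so

$$|\pi(1)-\pi(0)|<N/2,\qquad|\pi(-1)-\pi(0)|<N/2. \tag{3}$$

A path from the leader cannot reach $\mathscr Q$ before it reaches an upper hub. Hence every path from the leader to an upper hub contains a traversal.

**Lemma 5** *The digraph $\mathscr G_{s,h}$ is joint $(N-s,s)$-controllable.*

**Proof.** Delete fewer than $N$ links and followers in total, including at most $s$ followers. Some lower hub $A$ and some upper hub $B$ survive. The undamaged digraph has the following families of $N$ internally disjoint paths.

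The first family leads from the leader to $A$ through the members of $\mathscr P$.

The second leads from $A$ to $B$, along the segment from $A$ to a middle point and the segment from that point to $B$. These paths share no junction. Indeed, the segments at a lower or upper point meet only at that point, and they lie in a triangle with a base of length $N-1$, which is disjoint from its shifts by nonzero multiples of $N$.

The third leads from $B$ to any given surviving follower other than $B$, through the members of $\mathscr Q$. If that follower is in $\mathscr Q$, one of the paths is a single link.

Each deleted element destroys at most one path of each family. Every family keeps a path, so every surviving follower is reachable. ■

**Lemma 6** *Let two traversals have no common link, and let $\pi$ be a lift of the first. Then the second has a lift $\pi'$ with $\pi(y)<\pi'(y)<\pi(y)+N$ for all $-1<y<1$.*

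**Proof.** Suppose that the two curves share a point of the cylinder at such a height. This point is a junction or lies inside a piece used by both curves. In the first case the traversals share a gate, and in the second they share the link of that piece. Both are excluded.

The difference of any two lifts thus avoids $N\mathbb Z$ on $(-1,1)$. By continuity it stays between two consecutive multiples of $N$, and a shift of the second lift completes the proof. ■

### 4.2 *The Cost of One Controllable Layer*

**Theorem 3** *Let $s,h\geq1$ and $r=2(s+1)h-s$. The single-leader digraph $\mathscr G_{s,h}=(\mathscr V,\mathscr E)$ is joint $(r,s)$-controllable. If $(\mathscr V,\mathscr T)$ is any controllable layer and $(\mathscr V,\mathscr E\setminus\mathscr T)$ is joint $(r',s)$-controllable, then*

$$r'<\Big(\frac12+\frac{3}{4(s+1)}\Big)(r+s). \tag{4}$$

**Proof.** The first claim is Lemma 5. Since $r+s=N$, the right side of (4) equals $(N+3h)/2$.

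The set $\mathscr T$ contains a path from the leader to an upper hub, and hence a traversal. Let $\pi$ be a lift of it, and put $\mu=\pi(0)$. The difference $\pi(1)-\pi(-1)$ is an odd multiple of $h$. Thus, for some $\sigma\in\{-1,1\}$, the number $b=\pi(\sigma)$ satisfies $|\mu-b|\geq h/2$. The construction is invariant under $x\mapsto-x$, so it may be assumed that

$$b\leq\mu-h/2. \tag{5}$$

In $(\mathscr V,\mathscr E\setminus\mathscr T)$, delete all hubs at height $\sigma$ except the one at position $b+2h$ modulo $N$. Exactly $s$ followers are deleted.

Consider any traversal that remains, and choose its lift $\pi'$ as in Lemma 6. Continuity gives $b\leq\pi'(\sigma)\leq b+N$. Also $\pi'(\sigma)\equiv b+2h\pmod N$ and $0<2h<N$. Hence $\pi'(\sigma)=b+2h$. By Lemma 6, (3) and (5),

$$\mu<\pi'(0)<b+2h+\frac N2\leq\mu+\frac{N+3h}{2}.$$

Every remaining traversal therefore uses the gate at a middle point $\mu+t$, where $t$ is an integer with $0<t<(N+3h)/2$.

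Delete those of these gates that are still present. Their number is at most $L=\lceil(N+3h)/2\rceil-1$. No traversal is left, so no upper hub and no member of $\mathscr Q$ is reachable. A joint $(r',s)$-controllable digraph with $r'\geq L+1$ would survive this failure. Consequently $r'\leq L<(N+3h)/2$. ■

**Corollary 2** *For every $s\geq1$ and $h\geq4$, the joint $(r,s)$-controllable digraph $\mathscr G_{s,h}$, with $r=2(s+1)h-s$, does not split into a joint $(r-1,s)$-controllable layer and a joint $(1,0)$-controllable layer.*

**Proof.** The inequality $r-1\geq(N+3h)/2$ is equivalent to $h(2s-1)\geq2s+2$. This holds for $h\geq4$, so $r'=r-1$ violates (4). ■

**Example 2** *One Agent Failure.*

The digraph $\mathscr G_{1,4}$ is joint $(15,1)$-controllable, so it survives the loss of any one follower together with any 14 links. Once the links of any spanning tree directed away from the leader are removed, one follower and at most 13 links suffice to make it uncontrollable. Nevertheless, by Theorem 2, it has 14 link-disjoint such trees whose joint removal leaves a network that survives the loss of any one follower.

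**Remark 3** *Liu and Zhang [13] discuss an earlier attempt by Xu to prove the Beineke–Harary conjecture by deleting a shortest path at the cost of one unit of tolerance. They give an undirected graph in which the shortest path costs more. The proof of Theorem 3 uses only one path from the leader to $\mathscr Q$. It thus shows that in a digraph every path to the target can cost a fixed fraction of the tolerance. In particular, Theorem 1 cannot be obtained by the induction of [5], with one tree removed and $r$ lowered by one at each step.*

**Remark 4** *For a single leader and $r\geq2$, Theorem 2 guarantees a controllable layer whose removal leaves a joint $(r',s)$-controllable digraph with $r'=\lfloor(r+s-1)/(s+1)\rfloor$. For fixed $s\geq1$, the fraction of $r$ that can always be kept as $r$ grows therefore lies between $\frac1{s+1}$ and $\frac12+\frac3{4(s+1)}$. For $s=1$ these bounds are $1/2$ and $7/8$. The exact fraction is not determined here.*

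## 5 Conclusions

The division of joint $(r,s)$-controllability among link-disjoint layers was investigated. When no follower is linked to more than $r$ leaders, both budgets can be divided without loss among layers with $r_i=1$ or $s_i=0$. Other layers can be obtained by charging $r_i(s_i+1)$ in place of $r_i+s_i$. The cylindrical digraphs show that some extra charge is unavoidable for every $s\geq1$, since one spanning tree can cost a fixed fraction of the link budget. In this construction, the fraction approaches one half as $s$ and $r/s$ grow.

Three questions remain open. The first is the gap in Remark 4, in particular whether a fraction of $r$ independent of $s$ can always be kept. The second is whether $\sum s_i\leq s$ in (2) can be relaxed to $\max s_i\leq s$. The third is whether the layers can be found in polynomial time, since the recursion in Lemma 3 gives no such bound.
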